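\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\obmf}{\textsc{obmf}}
\newcommand{\NP}{\textbf{NP}}

\begin{document}

\title{Ordered Boolean matrix factorization meets trails:\\ a short hardness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered Boolean matrix factorization (OBMF) describes a binary matrix by $k$
tiles that become contiguous once the rows and columns are suitably permuted.
Tatti and Miettinen proved that it is \NP-complete to decide whether such a
description can be exact. Their reduction interleaves two copies of the
incidence matrix of a graph with separators, and then has to show that no
permutation gains by moving the separators.

We give a simpler proof. A graph with $m$ edges and maximum degree at most three
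has a Hamiltonian path if and only if its incidence matrix, with an identity
matrix appended, has an exact ordered factorization with $m+1$ tiles. The
argument rests on one count and never looks at the order of the rows. It also
shows that the problem stays hard with at most two 1s per column and four per
row.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean matrix factorization explains binary data by a small number of all-ones
submatrices, called tiles. The explanation is easiest to read when all tiles can
be drawn as solid rectangles in one picture. Tatti and Miettinen~\cite{tm} made
this requirement part of the problem: in \emph{ordered} Boolean matrix
factorization, one chooses the tiles together with row and column orders that
make them contiguous.

Their main hardness theorem says that recognizing the instances with error zero
is \NP-complete. The difficulty in proving it is that a tile can grow in two
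directions. If one of the two orders is meant to encode a Hamiltonian path, the
other order may save tiles in unintended ways. The two earlier proofs that we
know of~\cite{tm,abs} add gadgets to prevent these savings, and most of their
work goes into showing that the gadgets succeed under every permutation.

In this paper we choose a matrix in which the second direction is harmless. Its
columns are the vertices and the edges of a graph. A tile with more than one row
then fills exactly one edge column, and our budget is one tile per edge, plus
one. So we can delete such a tile together with its column and stay within the
budget. What remains is a count of horizontal runs of 1s, of a kind familiar
from work on line graphs and interval representations~\cite{hnw,bertossi,kw}.
The only result we use without proof is the classical \NP-completeness of
Hamiltonian path in graphs of maximum degree three.

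Section~\ref{sec:prel} fixes the notation and states the theorem, and
Section~\ref{sec:reduction} describes the reduction. We compare it with earlier
work in Section~\ref{sec:related} and close in Section~\ref{sec:conclusions}.
Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminary notation and problem definitions}
\label{sec:prel}

We recall the setting of~\cite{tm} and restate it in terms of tiles.

\subsection{Notation}

For binary matrices $X$ and $Y$ with $k$ rows each, the \emph{Boolean product}
$X^T \circ Y$ has entries
\[
  (X^T \circ Y)_{ij} = \bigvee_{s=1}^{k} x_{si}\, y_{sj}.
\]
A binary matrix has the \emph{consecutive ones property}, or is \emph{unimodal},
if under some order of its columns the 1s of every row form an interval.

A \emph{tile} is a set of cells $A \times B$, where $A$ is a nonempty set of
rows and $B$ is a nonempty set of columns. Once the rows and columns are
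ordered, we call the tile \emph{contiguous} if $A$ and $B$ are intervals. A
\emph{run} is a maximal nonempty interval of 1s within one row.

Graphs are simple and undirected, and an edge is a set of two vertices. A
\emph{trail} is a walk that uses no edge twice.

\subsection{Problem definitions}

\begin{problem}[Ordered BMF, \obmf~\cite{tm}]
The input is a binary matrix $D$ and a number $k \in \mathbb{N}$. Among all
unimodal matrices $X$ and $Y$ with $k$ rows each, find a pair with the smallest
error $\|D - X^T \circ Y\|_F^2$.
\end{problem}

The $s$th rows of $X$ and $Y$ specify one tile, or nothing if either row is
zero. Hence the error can be zero exactly when the rows and columns of $D$ can
be ordered so that its 1s are the union of at most $k$ contiguous tiles. We call
such orders and tiles a \emph{$k$-cover} of $D$.

Our goal is a new proof of the following result.

\begin{theorem}[{Tatti and Miettinen~\cite[Theorem~2]{tm}}]
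\label{thm:main}
Given $D$ and $k$, it is \NP-complete to decide whether the optimal error in
\obmf{} is zero.
\end{theorem}

An algorithm with a multiplicative guarantee must return error zero whenever
that is possible. So, unless $\textbf{P} = \NP$, no such algorithm runs in
polynomial time. The other hardness statement of~\cite{tm}, for $k = 1$, is
obtained there directly from a result of Gillis and Vavasis~\cite{gv}, and we do
not revisit it.

\section{Reduction from Hamiltonian path}
\label{sec:reduction}

\subsection{Constructing the matrix}

We start from a standard problem.

\begin{theorem}[{Garey, Johnson, and Tarjan~\cite{gjt}; see also~\cite[GT39]{gj}}]
\label{thm:ham}
It is \NP-complete to decide whether a graph of maximum degree at most three has
a Hamiltonian path.
\end{theorem}

Let $G = (V, E)$ be such a graph, with $n \geq 2$ vertices and $m$ edges. The
rows of our matrix $D_G$ are the vertices. Its columns are the $n$ singletons
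$\{v\}$ and the $m$ edges, and an entry is 1 when the vertex belongs to the set.
In other words, if $M$ is the vertex--edge incidence matrix of $G$, the instance
is
\[
  D_G = [\, I \mid M \,], \qquad k = m + 1.
\]
The columns are distinct sets of size at most two, so
\begin{equation}
\label{eq:share}
  \text{two different columns have at most one vertex in common.}
\end{equation}

\subsection{Counting runs}

Call a sequence of distinct columns a \emph{chain} if every two consecutive
columns intersect. Chains are exactly the sequences that meet the following
bound.

\begin{lemma}
\label{lem:runs}
Consider a nonempty sequence of distinct columns of $D_G$, of which $t$ are
edges. The matrix that they form has at least $t + 1$ runs, with equality if and
only if the sequence is a chain.
\end{lemma}

For example, take the graph with the four edges $ab$, $ac$, $bc$, and $cd$.
Following the path $a, b, c, d$ we obtain a chain with five runs:
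\[
\begin{array}{c|cccccccc}
    & a & ac & ab & b & bc & c & cd & d \\ \hline
  a & 1 & 1 & 1 & \cdot & \cdot & \cdot & \cdot & \cdot \\
  b & \cdot & \cdot & 1 & 1 & 1 & \cdot & \cdot & \cdot \\
  c & \cdot & 1 & \cdot & \cdot & 1 & 1 & 1 & \cdot \\
  d & \cdot & \cdot & \cdot & \cdot & \cdot & \cdot & 1 & 1
\end{array}
\]

\subsection{Finding the path}

As in the example, a Hamiltonian path arranges all the columns into a chain,
whose runs serve as tiles. Conversely, if we take a cover and delete the columns
that hold a tile with two rows, we are left with a chain through all the
singletons. This chain traces a trail through all the vertices, which leads to
the following equivalence.

\begin{lemma}
\label{lem:equiv}
The graph $G$ has a Hamiltonian path if and only if $D_G$ has an $(m+1)$-cover.
\end{lemma}

Theorem~\ref{thm:main} follows, and the same proof gives a little more. The
matrix $D_G$ has at most two 1s per column and four per row. The tiles that we
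construct are disjoint, so the hardness persists if the Boolean product is
replaced by the ordinary one. Finally, the row order is never used, so the
hardness persists if only $Y$ is required to be unimodal.

\section{Related Work}
\label{sec:related}

\emph{Ordered factorization.}
Tatti and Miettinen~\cite{tm} use an $(n+m+1) \times (3m+1)$ matrix with two
kinds of rows and three kinds of columns, and set $k = 3m - n + 2$. They count
the tiles that begin and end at each column, with cases according to the kinds
of neighbouring columns. This bounds from below the number of edges whose
endpoints are neighbouring rows, and the path is then read from the row order.
Alway, Blais, and Salihoglu~\cite{abs} prove hardness of the same covering
problem in the context of database joins. They reduce from consecutive block
minimization, replace every row by a gadget of four rows, and normalize an
arbitrary solution in six rearrangement steps.

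Our proof needs no auxiliary rows, no separators, and no case analysis over
neighbouring columns, and it involves only one of the two orders. Unlike the
proof in~\cite{tm}, it starts from graphs of maximum degree three. The degree
bound enters only in the last step, which passes from a trail to a path.

\emph{Consecutive block minimization} asks for a column order with the fewest
runs, so it allows only tiles with one row. Kou~\cite{kou} proved it \NP-hard;
see Haddadi~\cite{haddadi} and Dobler and N\"ollenburg~\cite{dn} for sparse
matrices. The use of incidence matrices, and the count of runs as 1s minus
adjacent pairs of 1s, belong to this line of work. The reduction in~\cite{dn}
also starts from cubic graphs, but it permutes the vertices, whereas ours
permutes the edges and singletons.

\emph{Trails and line graphs.}
The correspondence between chains of edges and trails goes back to Harary and
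Nash-Williams~\cite{hnw}. Bertossi~\cite{bertossi} showed that it is
\NP-complete to decide whether the edges of a graph can be arranged in a chain.
Our singletons play the part of the pendant edges that are commonly used in this
setting to force a trail through a vertex. That spanning trails in cubic graphs
amount to Hamiltonicity is also classical; see Pulleyblank~\cite{pulleyblank}
for closed trails. Closest to our count is the work of Kratzke and
West~\cite{kw}. They show that a triangle-free graph with $m$ edges has a
multiple-interval representation with $m + 1$ intervals in total exactly when
one trail touches every edge, and they deduce \NP-completeness for cubic graphs.

We claim no novelty for these one-dimensional ideas, and we prove the little
that we need of them. Our contribution is the observation that, for the matrix
$[\, I \mid M \,]$, deleting columns makes them apply to two-dimensional tiles.

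\section{Conclusions}
\label{sec:conclusions}

Exact \obmf{} is already hard for the incidence matrix of a graph with an
identity matrix appended. The ordinary Boolean rank of this matrix is $n$ for
every graph on $n$ vertices, so in these instances all of the difficulty comes
from the ordering constraint.

As in the original proof, the number of tiles grows with the input. The
reduction therefore says nothing about how well the error can be approximated
when $k$ is fixed.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $k$-cover never needs more tiles than $D$ has 1s, so it is a certificate that
can be checked in polynomial time. The map $G \mapsto (D_G, m+1)$ is computable
in polynomial time, and hardness follows from Theorem~\ref{thm:ham} and
Lemma~\ref{lem:equiv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
If there are $\ell$ columns, then the number of 1s is $\ell + t$. The number of
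runs is the number of 1s minus the number of horizontally adjacent pairs of 1s.
By~\eqref{eq:share}, two consecutive columns contribute one such pair if they
intersect, and none otherwise. So there are at least
$(\ell + t) - (\ell - 1) = t + 1$ runs, with equality exactly for a chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Let $v_1, \ldots, v_n$ be a Hamiltonian path. For $i = 1, \ldots, n$, list the
columns that contain $v_i$ and have not been listed yet, ending with
$\{v_i, v_{i+1}\}$ when $i < n$. This puts all the columns in a chain. By
Lemma~\ref{lem:runs} there are $m + 1$ runs, and these runs form an
$(m+1)$-cover under any order of the rows.

Conversely, take an $(m+1)$-cover. By~\eqref{eq:share}, a tile with more than
one row lies in a single column, and that column is an edge. Delete every column
that holds such a tile, and let $t$ be the number of edge columns left. Each of
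the $m - t$ deleted columns takes at least one whole tile with it, so at most
$t + 1$ tiles survive. Restricted to the remaining columns, they are still
contiguous and cover all the 1s. Each of them has only one row, and so lies
inside a run. Hence there are at most $t + 1$ runs. By Lemma~\ref{lem:runs}, the
remaining columns $C_1, \ldots, C_\ell$ form a chain.

For $1 \leq i < \ell$, let $w_i$ be the common vertex of $C_i$ and $C_{i+1}$.
The chain contains all $n \geq 2$ singletons, so every vertex occurs among the
$w_i$. Whenever $w_{i-1} \neq w_i$, the column $C_i$ is the edge
$\{w_{i-1}, w_i\}$. Since the columns are distinct, merging equal consecutive
terms of $w_1, \ldots, w_{\ell-1}$ gives a trail through all the vertices.

Take a shortest trail through all the vertices. Its first vertex occurs only
once, as otherwise we could drop the first edge. The same holds for its last
vertex. A repeated vertex would therefore be entered twice and left twice, along
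four different edges. As $G$ has maximum degree at most three, no vertex is
repeated, and the trail is a Hamiltonian path.
\end{proof}

\end{document}
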